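# Proximal Factor Updates: Online Variance Minimization in $O(n^2)$ Time against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online variance minimization, a learner repeatedly picks a direction in $\mathbb R^n$ and pays a quadratic form chosen by an adversary. Matrix Hedge has optimal regret, but computes a matrix exponential in every trial. Hazan, Kale and Warmuth asked in 2010 whether $O(n^2)$ operations per trial suffice. Learners this fast have so far needed the losses to be fixed in advance. Against an adversary that reacts to the learner, the best known cost over $T$ trials is $\tilde O(\min\{n^2T^{1/4},n^\omega\})$ per trial, where $\omega$ is the matrix multiplication exponent. We give a learner with regret $O(\sqrt{\hat L\ln n}+\ln n)$ against every adaptive adversary, where $\hat L$ bounds the loss of the best direction. Its expected amortized cost is $O(n^2)$ per trial once $T$ exceeds a fixed power of $\ln n$. The learner replaces most matrix exponentials by proximal steps on a factor of the density matrix. These steps can be merged without harming the regret bound, and they act identically on all columns of the factor. Fresh random predictions can therefore be prepared in batches by fast matrix multiplication.

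## 1 Introduction

An online learner of directions faces two competing demands. To be fast, it should carry its prediction from one trial to the next and adjust it slightly. To withstand an opponent, it should be unpredictable: if the next direction $x$ can be guessed, the loss matrix $xx^\top$ inflicts the largest possible loss. Known methods meet the second demand by rebuilding the prediction from the cumulative loss in every trial, and this dominates their running time.

The standard method is Matrix Hedge [2, 3, 4], which samples from a density matrix proportional to $\exp(-\eta\sum_{s<t}L_s)$. If the best direction has total loss at most $\hat L$, its regret is $O(\sqrt{\hat L\ln n}+\ln n)$. For diagonal losses it reduces to Hedge, whose cost is linear in the size of the input. The COLT 2010 open problem of Hazan, Kale and Warmuth [1] asks for linear cost, $O(n^2)$ per trial, for general matrices.

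Two kinds of adversary must be distinguished. An *oblivious* adversary fixes all losses beforehand. An *adaptive* one sees the earlier predictions and knows the density matrix from which the next will be drawn. Matrix Hedge withstands the second kind, and its uses in games and semidefinite programming depend on this.

The closest result for adaptive adversaries is the rank-one sketch of Carmon, Duchi, Sidford and Tian [6], which improves on Allen-Zhu and Li [5]. It has regret $O(\sqrt{T\ln n})$ and uses $\tilde O(T^{1/4})$ matrix–vector products per trial. A recent algorithm [11] obtains nearly optimal regret with one product per trial, for oblivious adversaries. We obtain the regret of Matrix Hedge, up to a constant factor, at linear cost against adaptive adversaries (Theorem 1).

The construction writes the unnormalized density matrix as $WW^\top$. A sum $A\succeq0$ of recent losses is absorbed by the proximal step

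$$
W\ \longmapsto\ \arg\min_V\Big\{\gamma\|V-W\|^2+\operatorname{Tr}[VV^\top A]\Big\}=(I+A/\gamma)^{-1}W. \tag{1}
$$

This is a left multiplication. It can therefore be applied to a single random column $Wg$, without forming $W$.

We first show that such steps can stand in for the exponential until the learner has lost about $1/\eta$, and that consecutive steps can be merged at no cost (Theorem 2). We then arrange the steps in levels, with old losses in long intervals and recent losses in short ones. Only the shortest interval is processed in every trial, at the price of a constant number of matrix–vector products. The other levels process many unused columns at once, and their total cost is a convergent series (Theorem 3).

Section 2 states the main theorem. Section 3 bounds the regret, and Section 4 gives the implementation. Sections 5 and 6 discuss earlier work and limitations. Appendix A contains the proofs. Appendix B answers a related question of [6] about $k$-dimensional subspaces.

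## 2 Online Variance Minimization

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\langle U,V\rangle=\operatorname{Tr}[U^\top V]$. In trial $t=1,\dots,T$, the learner plays a unit vector $x_t\in\mathbb R^n$. It then receives a symmetric matrix $0\preceq L_t\preceq I$ and pays $\ell_t=x_t^\top L_tx_t$. Set

$$
\Lambda_t=\sum_{s\le t}\ell_s,\qquad S_t=\sum_{s\le t}L_s,\qquad L_t^*=\lambda_{\min}(S_t).
$$

The regret is $\Lambda_T-L_T^*$. Real arithmetic operations, scalar elementary functions, and Gaussian or uniform draws have unit cost. All constants in $O(\cdot)$ are absolute.

**Definition 1 (Adaptive adversary).** Let $\mathcal F_t$ be the history $(x_1,L_1,\dots,x_t,L_t)$. An adaptive adversary chooses $L_t$ as an arbitrary function of $\mathcal F_{t-1}$ and its own independent randomness.

The learner's density matrix is $\rho_t=\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]$, and its expected loss is $\operatorname{Tr}[\rho_tL_t]$. An adaptive adversary knows $\rho_t$ before choosing $L_t$. This is the order of play in [1], in the version where the learner samples a direction.

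**Theorem 1 (Optimal regret at linear cost).** *Let $n\ge2$, $0<\hat L\le T$ and $\delta\in(0,1)$, and put $D=\ln(2n/\delta)$. There is a learner with the following properties against every adaptive adversary.*

1. *With probability at least $1-\delta$, if $L_T^*\le\hat L$ then*
$$
\Lambda_T-L_T^*\le10\sqrt{\hat LD}+24D.
$$
2. *If $\delta=1/2$ and $L_T^*\le\hat L$ almost surely, then*
$$
\mathbb E\Big[\sum_t\operatorname{Tr}[\rho_tL_t]-L_T^*\Big]=O\big(\sqrt{\hat L\ln n}+\ln n\big).
$$
3. *The expected total number of operations is $O\big(n^2(T+D^{5/2}T^{0.94})\big)$. This is $O(n^2)$ per trial for all $T\ge D^{42}$.*

**Remark.** The choice $\hat L=T$ is always valid. It gives expected regret $O(\sqrt{T\ln n})$, which is the optimal order already for diagonal losses [23]. The running time is uniform in $\hat L$, so it also covers the regime of regret $O(\ln n)$.

**Table 1.** Guarantees for dense loss matrices.

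| Method | Regret | Cost per trial | Adversary |
|---|---|---|---|
| Matrix Hedge [2, 3, 4] | $O(\sqrt{\hat L\ln n}+\ln n)$ | $\tilde O(n^\omega)$ | adaptive |
| Compressed leader [5] | $\tilde O(\sqrt T)$ | $\tilde O(n^2T^{1/4})$ | adaptive |
| Rank-one sketch [6] | $O(\sqrt{T\ln n})$ | $\tilde O(n^2T^{1/4})$ | adaptive |
| Linear-memory method [11] | nearly optimal | $O(n^2)$ | oblivious |
| Theorem 1, $T\ge\operatorname{polylog}n$ | $O(\sqrt{\hat L\ln n}+\ln n)$ | $O(n^2)$, amortized | adaptive |

## 3 Learning Dynamics of the Factor

This section describes a family of learners and ignores their cost. Fix $\eta\in(0,1/12]$ and $H>0$, and put

$$
\theta=1-6\eta,\qquad Y_t=\eta\,(S_t-\theta\Lambda_tI).
$$

An upper bound on $\operatorname{Tr}e^{-Y_t}$ gives a regret bound, because the largest eigenvalue of $-Y_t$ is $\eta(\theta\Lambda_t-L_t^*)$.

**Definition 2 (Factor scheme).** A factor scheme divides the trials into epochs. Within an epoch that begins after trial $s$, put
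$$\gamma_t=1-\eta\theta(\Lambda_t-\Lambda_s).$$
The scheme makes the following choices as functions of the history.

1. **Root.** At the start of the epoch it picks $W_0\in\mathbb R^{n\times n}$. If $Y_s\succeq-HI$, this matrix must satisfy
$$
W_0W_0^\top\succeq e^{-Y_s},\qquad\|W_0\|^2\le\operatorname{Tr}e^{-Y_s}+n/T. \tag{2}
$$
2. **Intervals.** It partitions the completed trials of the epoch into consecutive intervals. After trial $t$ it appends $\{t\}$. It may then replace any final run of two or more intervals by their union.
3. **Surrogates.** When an interval $K=(a,b]$ of length $k$ is created, it receives a symmetric matrix $A_K$ with
$$
\mu_k\,\eta L_K\preceq A_K\preceq\mu_{k+1}\,\eta L_K,\qquad L_K=\sum_{t\in K}L_t,\quad\mu_k=1-\frac\eta k. \tag{3}
$$
Its step is $R_K=(I+A_K/\gamma_b)^{-1}$.
4. **Stopping.** The epoch may end after any trial. It must end as soon as $\gamma_t<3/4$.

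If the intervals are $K^{(1)},\dots,K^{(r)}$ in chronological order, the *current factor* is
$$P=R_{K^{(r)}}\cdots R_{K^{(1)}}W_0.$$

The slack in (3) will allow $R_K$ to be a polynomial of low degree. Longer intervals have larger multipliers, so the approximation error in a merge always has the favorable sign.

**Theorem 2 (Master theorem for factor schemes).** *Suppose that in every trial whose current factor $P$ is nonzero, the learner plays so that*

$$
\rho_t\preceq(1+\eta)\,PP^\top/\|P\|^2. \tag{4}
$$

*Then for every adaptive adversary and every $u\le H$, with probability at least $1-2ne^{-u}$,*

$$
\theta\Lambda_t\le L_t^*+u/\eta\qquad\text{for all }t\le T.
$$

The bound does not depend on the number or the lengths of the intervals. We are free to choose them to minimize the running time.

## 4 Computing the Predictions

From now on,

$$
\eta=\min\Big\{\tfrac1{12},\sqrt{D/(6\hat L)}\Big\},\qquad H=D+\ln T. \tag{5}
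$$

In particular, $\eta\ge1/(12\sqrt T)$.

**Polynomial steps.** Both the steps and the root can be applied using multiplications alone.

**Proposition 1.** *(a) For every $k\ge1$ there is a polynomial $q_k$ with the following property. For each interval $K=(a,b]$ of length $k$, the matrix $q_k(\eta L_K/\gamma_b)$ equals $R_K$ for a surrogate satisfying (3). The degree of $q_k$ is $O(\sqrt{1+\eta k}\,\ln(k/\eta))$, and it is at most $8$ if $k\le2\eta^{-1/2}$.*

*(b) There is a polynomial $p$ of degree $O(H\sqrt{\eta T+H})$ such that $W_0=p(Y_s)$ satisfies (2) whenever $Y_s\succeq-HI$.*

*Each polynomial, of degree $d$ say, can be applied to a block of vectors using $O(d)$ multiplications by its matrix argument and $O(d)$ linear combinations of blocks.*

**Sampling.** A normalized Gaussian vector does not in general satisfy (4). We correct the bias by rejection, in a way that needs no knowledge of the trace. Write the current factor as $RP_1$, where $\frac12I\preceq R\preceq I$, and put $m=\lceil5\ln(34/\eta)\rceil$.

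1. Draw $m$ independent vectors from $N(0,P_1P_1^\top)$, and let $\tau$ be the sum of their squared norms.
2. Draw a fresh $y\sim N(0,P_1P_1^\top)$. With probability $\min\{1,\|y\|^2/\tau\}$, go to step 3. Otherwise repeat step 2.
3. Compute $z=Ry$. With probability $\|z\|^2/\|y\|^2$, play $x=z/\|z\|$. Otherwise return to step 2.

If $P_1$ is stored explicitly, we omit step 1 and replace step 2 by picking a column $y$ of $P_1$ with probability proportional to $\|y\|^2$. If $P_1=0$, we play any direction.

**Proposition 2.** *If $P_1\ne0$, both versions of the sampler satisfy*
$$\mathbb E[xx^\top]\preceq(1+\eta)\,RP_1P_1^\top R/\|RP_1\|^2.$$
*In expectation, they apply $R$ at most four times and draw at most $9m+8$ vectors.*

**Levels.** Let $\langle v\rangle_2$ be the least power of two that is at least $v$. Define

$$
B=\big\langle\max\{\eta T,\eta^{-1/2}\}\big\rangle_2,\qquad B_0=1,\qquad B_1=\langle\eta^{-1/2}\rangle_2,
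$$

$$
B_{j+1}=\min\big\{B,\langle B_j^{6/5}\rangle_2\big\}\quad(j\ge1).
$$

Let $J$ be the first index with $B_J=B$. An epoch ends when $\gamma_t<3/4$ or when it has lasted $B$ trials.

Suppose that $i<B$ trials of the epoch have been completed. For $0\le j<J$, level $j$ holds the interval

$$
K_j=\big(s+B_{j+1}\lfloor i/B_{j+1}\rfloor,\ \ s+B_j\lfloor i/B_j\rfloor\big].
$$

An empty interval has step $I$. Increasing $i$ by one appends a trial and possibly merges a final run of intervals, as when a counter carries. With the polynomials of Proposition 1, this is a factor scheme.

Put $P_J=W_0$ and $P_j=R_{K_j}P_{j+1}$. The current factor is $P_0=R_{K_0}P_1$. The matrix $P_j$ is *renewed* at the start of an epoch and whenever $B_j$ divides $i$, and it is constant in between. Since $|K_0|<2\eta^{-1/2}$, we have $A_{K_0}/\gamma_b\preceq\frac83\sqrt\eta\,I\preceq I$. The sampler therefore applies with $R=R_{K_0}$.

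**Buffers.** Call a level $j\in\{1,\dots,J\}$ *narrow* if $B_j<n$, and *wide* otherwise.

- A narrow level keeps a buffer of unused vectors $P_jg$, with independent seeds $g\sim N(0,I)$. When asked for a vector, it removes one from the buffer. If the buffer is empty, it first requests $B_j$ vectors from level $j+1$ and applies $R_{K_j}$ to them as one block. A narrow level $J$ instead applies $W_0$ to $B_J$ new seeds.
- A wide level stores $P_j$ explicitly and recomputes it at each renewal. If the lowest wide level is not level 1, it also keeps a buffer. It refills this with the columns of $P_jG$, where $G$ is a new $n\times n$ standard Gaussian matrix.
- A buffer is discarded whenever its matrix $P_j$ is renewed.

The sampler requests its vectors from level 1 if that level is narrow, and uses its explicit version otherwise. Finally, if $\Lambda_t$ ever exceeds $2(\hat L+H/\eta)$, the learner stops computing and plays a fixed direction. This cutoff keeps the cost bounded even when $\hat L$ is wrong.

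**Theorem 3 (Cost).** *Against every adaptive adversary, this learner satisfies (4) until the cutoff. It uses $O\big(n^2(T+D^{5/2}T^{0.94})\big)$ operations in expectation.*

The saving comes from two exponents. At a level $1\le j<J$, the polynomial has degree about $B_j^{0.6}$. Multiplying a block of $B_j$ vectors costs only $O(n^2B_j^{-0.62})$ per vector.

**Classical arithmetic.** For large loss budgets, fast matrix multiplication is unnecessary.

**Proposition 3.** *Let $\epsilon\in(0,1]$ and $\hat L\ge3Dn^{2+2\epsilon}$. The regret bounds of Theorem 1 can be attained with one matrix exponential every $n$ trials, plus $O(n^2/\epsilon)$ expected classical operations per trial.*

## 5 Related Works

**Matrix Hedge and its sketches.** The analysis of Matrix Hedge by the Golden–Thompson inequality goes back to [3]. Potentials of the cumulative regret are standard [23]. Random sketches of the exponential appear in [4], and sketches of constant rank in [5, 6]. These methods apply a function of the whole cumulative loss to new random vectors in each trial. Perturbed-leader methods [7, 8] compute an eigenvector instead, and their regret bounds are polynomial in $n$.

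**Single-vector methods.** Oja's algorithm has $O(\sqrt{T\ln n})$ regret on commuting losses [9], but any fixed step size can suffer linear regret in general [10]. The algorithm of [11] stores one vector and one scalar and handles all oblivious sequences. Its memory is much smaller than ours. Adaptivity is an obstacle for any learner whose next direction can be computed from the history: the choice $L_t=x_tx_t^\top$ gives $\Lambda_T=T$ and $L_T^*\le T/n$.

**Factorized models.** Gradient updates for a function of $WW^\top$ act on $W$ by left multiplication, and so close on $WW^\top$ at every width [12, 13]. Equation (1) is the proximal form of this fact. The Euclidean distance on factors induces the Bures–Wasserstein distance [14]. Theorem 2 compares nested proximal steps in this geometry with the potential of Matrix Hedge.

**Batching and sampling.** Our levels follow the logarithmic method of Bentley and Saxe [15]. Postponing work so that fast matrix multiplication can do it in bulk is familiar from interior-point methods [16]. Weighting a Gaussian vector by its squared norm before normalizing it gives the Scrooge ensemble [17], which our sampler approximates.

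## 6 Discussion

Theorem 1 shows that robustness to an adaptive adversary is compatible with optimal regret and linear cost. Every prediction uses new randomness and depends on all earlier losses. Most of that dependence concerns old losses, and this part can be computed in advance for many trials together.

**Limitations.**

1. **Amortization.** The cost is expected and amortized, so individual trials can be slower. For $T<D^{42}$ we prove only $O(n^2D^{5/2})$ per trial.
2. **Arithmetic.** Outside Proposition 3, we use asymptotically fast matrix multiplication. Arithmetic is exact, and we make no claim of practical speed.
3. **Implicit density matrix.** The learner samples from $\rho_t$ and does not list its entries. The adversary may know $\rho_t$, but may not read the buffers.
4. **Tuning.** The learner is given $T$ and $\hat L$. Its regret constants are larger than those of Matrix Hedge.

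**Outlook.** We do not know whether classical multiplication suffices for all loss budgets, or whether an explicit density matrix can be produced at the same cost. For $k$-dimensional subspaces, Appendix B bounds the regret of a rank-$k$ sketch, but an implementation at linear cost remains open.

## Appendix A: Theory

### A.1 List of Standard Results

- **Golden–Thompson** [21]. For symmetric $A$ and $A'$, we have $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}[e^Ae^{A'}]$.
- **Ville's inequality.** A nonnegative supermartingale with constant initial value $M_0$ satisfies $\Pr(\sup_tM_t\ge v)\le M_0/v$.
- **Chebyshev iteration** [20]. For $\kappa>0$, put $\lambda=(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)$. A rescaled Chebyshev polynomial $\chi$ of degree $d$ has $\chi(0)=1$ and $|\chi|\le2\lambda^d$ on $[1,1+\kappa]$. The polynomial $(1-\chi(y))/y$ can be applied by a three-term recurrence with $O(d)$ steps.
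- **Chebyshev interpolation** [19, Theorem 8.2]. Let $f$ be analytic and bounded by $C_f$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Its degree-$d$ Chebyshev interpolant has error at most $4C_f\varrho^{-d}/(\varrho-1)$ on $[-1,1]$.
- **Matrix multiplication** [18]. Two $k\times k$ matrices can be multiplied in $O(k^{2.38})$ operations. By splitting into square blocks, an $n\times n$ matrix and an $n\times k$ matrix with $k\le n$ can be multiplied in $O(n^2k^{0.38})$ operations.

### A.2 Proof of Theorem 1

Consider the learner of Section 4 without its cutoff, and put
$$U=\max_{0\le t\le T}\eta(\theta\Lambda_t-L_t^*)\ge0.$$
This learner satisfies (4), by the first paragraph of Section A.6. Theorem 2 therefore gives $\Pr(U>u)\le2ne^{-u}$ for $u\le H$.

The sequence $L_t^*$ is nondecreasing, and $\theta\ge1/2$. So if $U\le H$ and $L_T^*\le\hat L$, the cutoff is never reached and the two versions of the learner coincide. In that case,

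$$
\Lambda_T-L_T^*\le(\theta^{-1}-1)L_T^*+\frac{U}{\theta\eta}\le12\eta\hat L+\frac{2U}\eta .
$$

With probability at least $1-\delta$ we have $U\le D$. By (5),
$$12\eta\hat L\le2\sqrt{6\hat LD},\qquad 2D/\eta\le2\sqrt{6\hat LD}+24D.$$
This proves part 1.

For part 2, integrating the tail bound gives $\mathbb E\min\{U,H\}\le\ln(2n)+1$. The event $U>H$ has probability at most $1/T$, and the regret is at most $T$. The expected regret is thus at most
$$12\eta\hat L+2(\ln(2n)+1)/\eta+1=O\big(\sqrt{\hat L\ln n}+\ln n\big).$$
Since $\mathbb E\ell_t=\mathbb E\operatorname{Tr}[\rho_tL_t]$, part 2 follows. Part 3 is Theorem 3, together with $2.5/0.06<42$. ∎

### A.3 Proof of Theorem 2

**Step 1: the potential.** Consider a state of an epoch with interval endpoints $s=a_0<\dots<a_r=t$ and surrogates $A_1,\dots,A_r$. By the stopping rule, every $\gamma_{a_i}$ is at least $3/4-\eta\ge1/2$. Starting from the root $W_0$, define

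$$
\Delta_i=A_i-(\gamma_{a_{i-1}}-\gamma_{a_i})I,\qquad Q_i(V)=\gamma_{a_{i-1}}\|V-W_{i-1}\|^2+\langle V,\Delta_iV\rangle .
$$

The quadratic part of $Q_i$ has matrix $\gamma_{a_i}I+A_i\succeq\gamma_{a_i}I$. Let $W_i$ be the minimizer of $Q_i$ and $c_i$ its minimum value. Then

$$
W_i=\frac{\gamma_{a_{i-1}}}{\gamma_{a_i}}\Big(I+\frac{A_i}{\gamma_{a_i}}\Big)^{-1}W_{i-1},\qquad Q_i(V)\ge c_i+\gamma_{a_i}\|V-W_i\|^2. \tag{6}
$$

As $\gamma_s=1$, we get $W_r=P/\gamma_t$. Define the potential

$$
\Psi=\|W_0\|^2-\sum_{i=1}^rc_i .
$$

Sum the inequality in (6) over $i=h,\dots,r$. The distance terms telescope, and for every $V$ we obtain

$$
\gamma_{a_{h-1}}\|V-W_{h-1}\|^2+\Big\langle V,\sum_{i=h}^r\Delta_iV\Big\rangle\ge\sum_{i=h}^rc_i. \tag{7}
$$

**Step 2: merging does not increase $\Psi$.** Replace intervals $h,\dots,r$, with $h<r$, by their union $K$. The union is strictly longer than each part, so (3) gives $A_K\succeq\sum_{i\ge h}A_i$. The scalar shifts telescope, and hence the new matrix $\Delta_K$ satisfies $\Delta_K\succeq\sum_{i\ge h}\Delta_i$. By (7), the new minimum value is at least $\sum_{i\ge h}c_i$. The earlier terms of $\Psi$ are unchanged.

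**Step 3: $\Psi$ dominates the exponential potential.** Suppose that the root satisfies (2). Put

$$
\Delta=Y_t-Y_s=\eta L_{(s,t]}-(1-\gamma_t)I.
$$

Then $\Delta\succeq\sum_i\Delta_i$, because all $\mu_k\le1$. Also $I+\Delta\succeq\gamma_tI\succ0$. By (7) with $h=1$,

$$
\sum_ic_i\le\min_V\big\{\|V-W_0\|^2+\langle V,\Delta V\rangle\big\}=\|W_0\|^2-\operatorname{Tr}\big[W_0W_0^\top(I+\Delta)^{-1}\big].
$$

Now use (2), the scalar inequality $(1+v)^{-1}\ge e^{-v}$ for $v>-1$, and Golden–Thompson:

$$
\Psi\ge\operatorname{Tr}\big[W_0W_0^\top(I+\Delta)^{-1}\big]\ge\operatorname{Tr}\big[e^{-Y_s}e^{-\Delta}\big]\ge\operatorname{Tr}e^{-Y_t}. \tag{8}
$$

**Step 4: one trial.** Just before trial $t$, write $W=W_r$ and $\gamma=\gamma_{t-1}\ge3/4$. Appending $\{t\}$ subtracts a new minimum value $\xi_t$ from $\Psi$. By (3), the matrix $\Delta_{r+1}$ of the new interval satisfies

$$
\Delta_{r+1}\succeq Z:=\eta(1-\eta)L_t-\eta\theta\ell_tI.
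$$

We have $Z\succeq-\eta I$. We also have $Z^2\preceq\eta^2(L_t+\ell_tI)$, since $(v-v')^2\le v+v'$ for $v,v'\in[0,1]$.

The minimum of $\gamma\|V-W\|^2+\langle V,ZV\rangle$ over $V$ is $\langle W,\varphi(Z)W\rangle$, where

$$
\varphi(z)=z-\frac{z^2}{\gamma+z}\ge z-2z^2\qquad(z\ge-\eta).
$$

Using $\theta+2\eta=1-4\eta$, we obtain

$$
\xi_t\ge\eta\Big[(1-3\eta)\langle W,L_tW\rangle-(1-4\eta)\,\ell_t\|W\|^2\Big].
$$

The matrix $W$ is a multiple of $P$, and $x_t$ is conditionally independent of $L_t$ given $\mathcal F_{t-1}$. So (4) gives
$$\|W\|^2\,\mathbb E[\ell_t\mid\mathcal F_{t-1},L_t]\le(1+\eta)\langle W,L_tW\rangle.$$
Since $(1-4\eta)(1+\eta)\le1-3\eta$, it follows that $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\ge0$.

**Step 5: a supermartingale.** Put $M_t=2n-\sum_{i\le t}\xi_i$. Let $\nu$ be the first $t\ge1$ with $M_t\ge e^H$, or $\infty$ if there is none. Let $\Psi_t$ be the potential just after $\{t\}$ is appended, and suppose that trial $t$ lies in epoch number $e_t\le T$.

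We claim that for all $t\le\min\{\nu,T\}$, the root in use satisfies (2) and

$$
\operatorname{Tr}e^{-Y_t}\le\Psi_t\le M_t-n+e_tn/T\le M_t. \tag{9}
$$

The first root satisfies (2) because $Y_0=0$, so the initial potential is at most $n+n/T$. Appending a trial subtracts $\xi_t$ from both $\Psi$ and $M$. By Step 2, merging cannot increase $\Psi$.

If an epoch ends at a time $t<\nu$, then (9) gives $\operatorname{Tr}e^{-Y_t}<e^H$, and so $Y_t\succeq-HI$. The next root therefore satisfies (2), and its potential is at most $\Psi_t+n/T$. Together with (8), this proves the claim by induction.

Up to time $\nu$, the roots have squared norm at most $e^H+2n$, so the increments $\xi_t$ are bounded. By Step 4 and (9), $M_{t\wedge\nu}$ is a nonnegative supermartingale. By Ville's inequality, it stays below $e^u$ with probability at least $1-2ne^{-u}$.

On that event $\nu=\infty$, since $u\le H$. Then (9) gives, for all $t\le T$,
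$$\eta(\theta\Lambda_t-L_t^*)\le\ln\operatorname{Tr}e^{-Y_t}<u.\qquad∎$$

### A.4 Proof of Proposition 1

**(a)** Since $\gamma_b\ge1/2$, the spectrum of $\eta L_K/\gamma_b$ lies in $[0,\kappa]$ with $\kappa=2\eta k$. Put $\mu=(\mu_k+\mu_{k+1})/2$ and $\varepsilon=\eta/(4k^2)$, so that $\varepsilon\le(\mu_{k+1}-\mu_k)/2$. Take the polynomial $\chi$ of Section A.1 with degree

$$
d=\left\lceil\frac{\ln\big(16k^2(1+\kappa)/\eta\big)}{\ln(1/\lambda)}\right\rceil. \tag{10}
$$

Then $|\chi|\le\varepsilon/(2(1+\kappa))$ on $[1,1+\kappa]$. With $y=1+\mu v$, define

$$
q_k(v)=1-\mu v\,\frac{1-\chi(y)}y=\frac{1+\mu v\chi(y)}{1+\mu v}.
$$

This is a polynomial of degree $d$, and it can be applied by Chebyshev iteration.

For $v\in[0,\kappa]$, the last numerator is at least $1/2$. We may therefore write $q_k(v)=1/(1+\alpha(v))$, where

$$
\alpha(v)=\mu v\,\frac{1-\chi(y)}{1+\mu v\chi(y)},\qquad|\alpha(v)-\mu v|=\mu v\,\frac{|\chi(y)|(1+\mu v)}{1+\mu v\chi(y)}\le\varepsilon v.
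$$

Hence $A_K=\gamma_b\,\alpha(\eta L_K/\gamma_b)$ satisfies (3), and its step is $q_k(\eta L_K/\gamma_b)$.

The general degree bound follows from $\ln(1/\lambda)\ge2/\sqrt{1+\kappa}$. If $k\le2\eta^{-1/2}$, then $\lambda\le\kappa/4\le\sqrt\eta$. Moreover,
$$16k^2(1+\kappa)/\eta\le64(1+4\sqrt\eta)\,\eta^{-2}\le144\,\eta^{-2}\le\eta^{-4}.$$
So $d\le8$ in this case.

**(b)** If $Y_s\succeq-HI$, its spectrum lies in $[-H,\eta T]$, an interval of length $w=\eta T+H\ge1$. Map this interval affinely onto $[-1,1]$. The function $e^{-v/2}$ becomes $f(z)=e^{H/2-w(1+z)/4}$.

On the ellipse with $\varrho=e^{1/\sqrt w}$, we have $\operatorname{Re}z\ge-\cosh(1/\sqrt w)\ge-1-1/w$. Thus $|f|\le e^{H/2+1/4}$ there. The interpolant $\tilde p$ of degree $d$ has error at most
$$4\sqrt w\,e^{H/2+1/4-d/\sqrt w}.$$
Since $\ln T\le H$, some $d=O(H\sqrt w)$ makes this at most $\varepsilon'=e^{-H}/(8T)$.

Put $p=\tilde p+\varepsilon'$. On $[-H,\eta T]$ we then have

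$$
e^{-v}\le p(v)^2\le(e^{-v/2}+2\varepsilon')^2\le e^{-v}+1/T,
$$

which gives (2). The Chebyshev coefficients are computed once, in $O(d\ln d)$ operations, by a fast cosine transform. The polynomial is applied by the three-term recurrence. ∎

### A.5 Proof of Proposition 2

Step 3 of the sampler accepts with probability at least $1/4$, so it runs at most four times in expectation. In the explicit version, a column $y$ is finally accepted with probability proportional to $\|Ry\|^2$. The claimed matrix inequality then holds with factor $1$.

Now consider the Gaussian version. It is invariant under scaling, so assume $\|P_1\|=1$. Put $X=RP_1P_1^\top R$ and $w=\|y\|^2$. The variable $w$ is a convex combination of squared standard Gaussians. With $g\sim N(0,1)$, Jensen's inequality gives

$$
\mathbb Ee^{w/4}\le\sqrt2,\qquad\mathbb Ee^{-vw}\le(1+2v)^{-1/2}\quad(v\ge0),\qquad\mathbb E\min\{w,1\}\ge\mathbb E\min\{g^2,1\}>\tfrac12. \tag{11}
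$$

Condition on $\tau$. For a single candidate $y$, with $z=Ry$,

$$
\mathbb E\big[xx^\top\mathbf 1_{\rm accept}\big]=\tau^{-1}\,\mathbb E\big[\min\{1,\tau/w\}\,zz^\top\big]\preceq X/\tau .
$$

The acceptance probability is $a(\tau)/\tau$, where $a(\tau)=\mathbb E[\min\{1,\tau/w\}\|z\|^2]$. The output therefore satisfies $\mathbb E[xx^\top\mid\tau]\preceq X/a(\tau)$.

Use $w/4\le\|z\|^2\le w$, the inequality $v_+\le4e^{v/4-1}$, and (11). They give

$$
a(\tau)\ge\tfrac14\,\mathbb E\min\{w,\tau\}\ge\tfrac18\min\{1,\tau\},\qquad\operatorname{Tr}X-a(\tau)\le\mathbb E(w-\tau)_+\le2.1\,e^{-\tau/4}.
$$

It follows that
$$\operatorname{Tr}X/a(\tau)\le1+17(1+1/\tau)e^{-\tau/4}.$$

Since $\tau$ is a sum of $m\ge4$ independent copies of $w$, (11) also gives

$$
\mathbb Ee^{-\tau/4}\le(2/3)^{m/2},\qquad\mathbb E\frac{e^{-\tau/4}}\tau=\int_{1/4}^\infty\mathbb Ee^{-v\tau}\,dv\le\frac{(3/2)^{1-m/2}}{m-2}\le(2/3)^{m/2}.
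$$

Hence $\mathbb E[\operatorname{Tr}X/a(\tau)]\le1+34(2/3)^{m/2}\le1+\eta$, which proves the matrix inequality.

Given $\tau$, the expected number of candidates is $\tau/a(\tau)\le8(1+\tau)$. As $\mathbb E\tau=m$, the sampler draws at most $m+8(1+m)$ vectors in expectation. ∎

### A.6 Proof of Theorem 3

**The buffered vectors are fresh.** Renewing $P_{j+1}$ also renews $P_j$. So every vector in the buffer of level $j$ equals $P_jg$ for the current $P_j$, with its own seed $g$. The matrices $P_j$ depend only on the history. The rules for moving and discarding vectors never inspect their values, so a seed influences the history only after it reaches the sampler. By deferred decisions, we may regard each seed as drawn at that moment. Given $\mathcal F_{t-1}$ and $L_t$, the sampler thus receives independent $N(0,P_1P_1^\top)$ vectors. Proposition 2 now gives (4).

**The number of epochs.** An epoch that ends because $\gamma_t<3/4$ contains loss greater than $1/(4\eta)$. The loss up to the cutoff is at most $2(\hat L+H/\eta)+1$, and (5) gives $\eta\hat L\le D/(6\eta)$. At most $T/B\le1/\eta$ epochs end because of their length. The number of epochs is therefore at most a deterministic bound $N=O(H/\eta)$.

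From $\eta\ge1/(12\sqrt T)$ we get $\eta^{-1/2}=O(\eta T)$, and so $B=O(\eta T)$. Consequently,

$$
NB=O(HT),\qquad B\ge\sqrt T/12,\qquad\ln B=O(H). \tag{12}
$$

**The number of block operations.** Level $j$ is renewed at most $T/B_j+N$ times. For a narrow level, let $h_j$ be the total number of vectors requested from it, and let $f_j$ be its number of refills. Between two renewals, at most one refill is left partly unused. Hence

$$
B_jf_j\le h_j+T+NB_j,\qquad h_{j+1}=B_jf_j.
$$

The $B_j$ are distinct powers of two, so induction gives

$$
B_jf_j\le h_1+jT+2NB_j. \tag{13}
$$

Proposition 2 and $1/\eta\le B_1^2$ give $\mathbb Eh_1=O(T\ln B_1)$. Also $j\le\log_2B_j$. Therefore

$$
\mathbb Ef_j=O\Big(\frac{T\ln B_j}{B_j}+N\Big). \tag{14}
$$

For a wide level, let $f_j$ count the recomputations of $P_j$. Then (14) holds as well.

**Their cost.** Let $d_j$ be the largest degree used at level $j$. A refill of a narrow level costs $O(d_jn^2B_j^{0.38})$. A recomputation at a wide level costs $O(d_jn^{2.38})$, which obeys the same bound because $B_j\ge n$.

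For $1\le j<J$ we have $|K_j|<B_{j+1}\le\min\{B,2B_j^{6/5}\}$. Proposition 1 thus gives

$$
d_j=O(B_j^{0.6}\ln B_j)\quad(1\le j<J),\qquad d_j=O(H^{3/2}B^{1/2})\quad(1\le j\le J).
$$

The first term of (14), summed over the levels $j<J$, contributes

$$
O\Big(n^2T\sum_{j<J}B_j^{-0.02}\ln^2B_j\Big)=O(n^2T),
$$

because $\sum_{i\ge1}i^2\,2^{-0.02i}$ converges. By (12), the first term at level $J$ and the terms $N$ at all levels together contribute

$$
O\Big(n^2H^{3/2}B^{0.88}\Big(\frac{T\ln B}B+N\Big)\Big)=O\big(n^2TH^{5/2}B^{-0.12}\big)=O\big(n^2H^{5/2}T^{0.94}\big). \tag{15}
$$

This bound also covers the computation of the coefficients of $p$.

**The remaining work.** Suppose that the lowest wide level is $j>1$. Then $B_{j-1}<n$, so by (13) it receives $O(T\ln n+Nn)$ requests in expectation. Allowing for renewals, it computes $O(T\ln n/n+N)$ products $P_jG$. Their cost is $O(n^{1.38}T\ln n+Nn^{2.38})$. The first term is $O(n^2T)$, and the second is covered by (15) because $n\le B$.

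In expectation, the sampler applies a polynomial of degree at most 8 at most four times per trial. Its Gaussian version also spends $O(mn)$ operations on norms. That version is used only when $B_1<n$, in which case $m=O(\ln n)$. The explicit version computes its column norms in $O(n^2)$ operations.

Maintaining $S_t$ and the sums $L_{K_j}$ takes $O(1)$ matrix additions per trial on average. Indeed, each trial creates one interval, and each addition in a merge removes one.

Finally, $H=D+\ln T$ gives $H^{5/2}T^{0.94}=O(T+D^{5/2}T^{0.94})$. ∎

### A.7 Proof of Proposition 3

The assumption and (5) give $\eta\le n^{-1-\epsilon}/4$. Use epochs of length $n$, the explicit root $W_0=e^{-Y_s/2}$, and a single interval $K$ containing all completed trials of the epoch. Since $\eta n\le1/4$, we always have $\gamma_t\ge3/4$ and $\frac12I\preceq R_K\preceq I$.

The explicit sampler gives (4), and the regret bounds follow as in Section A.2. In (10), the numerator is $O(\ln(1/\eta))$ because $k\le n\le1/\eta$. Moreover $\lambda\le\eta n\le\eta^{\epsilon/2}$. Each step therefore has degree $O(1/\epsilon)$. ∎

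## Appendix B: Additional Theory

### B.1 A Rank-$k$ Sketch

Carmon et al. [6] ask whether a rank-$k$ version of their sketch can learn $k$ eigenvectors online. In that problem the learner plays a rank-$k$ orthogonal projector $\Pi_t$ and pays $\operatorname{Tr}[\Pi_tL_t]$. The benchmark $L^{*,k}$ is the sum of the $k$ smallest eigenvalues of $S_T$. A comparison similar to (8) gives a positive answer.

**Theorem 4.** *Let $\eta>0$. Let $\Pi_t$ project onto the column space of $e^{-\eta S_{t-1}/2}G_t$, where $G_t$ is a fresh $n\times k$ standard Gaussian matrix. Put $\bar\Pi_t=\mathbb E_{G_t}\Pi_t$ and $D_k=k\ln(n/k)+3k$. For every loss sequence,*

$$
\sum_t\operatorname{Tr}[\bar\Pi_tL_t]\le\frac{\eta L^{*,k}+D_k}{1-e^{-\eta}}.
$$

*If $L^{*,k}\le\hat L$ and $e^\eta=1+\sqrt{2D_k/\hat L}$, the expected regret against an adaptive adversary is at most $\sqrt{2\hat LD_k}+D_k$.*

*Proof.* For $X\succ0$, put $F(X)=\mathbb E\ln\det(G^\top XG)$. By rotation invariance, $F$ is a symmetric function of the logarithms $v_1,\dots,v_n$ of the eigenvalues of $X$. Write $G_E$ for the rows of $G$ indexed by $E$. The Cauchy–Binet formula gives

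$$
F(X)=\mathbb E\ln\sum_{|E|=k}\det(G_E)^2\,e^{\sum_{i\in E}v_i}. \tag{16}
$$

Thus $F$ is convex and symmetric in $v$, and hence monotone under majorization.

For symmetric $A$ and $A'$, the log-eigenvalues of $e^{A+A'}$ are majorized by those of $e^{A/2}e^{A'}e^{A/2}$. This is the log-majorization form of Golden–Thompson; see [22]. Apply it with $A=-\eta S_{t-1}$ and $A'=-\eta L_t$. If $U_t$ is an orthonormal basis of the range of $\Pi_t$, then

$$
F(e^{-\eta S_t})-F(e^{-\eta S_{t-1}})\le\mathbb E\ln\det(U_t^\top e^{-\eta L_t}U_t)\le-(1-e^{-\eta})\operatorname{Tr}[\bar\Pi_tL_t].
$$

The last step uses $\ln\det X\le\operatorname{Tr}[X-I]$ and $e^{-\eta L_t}\preceq I-(1-e^{-\eta})L_t$.

Keeping a single term in (16) gives

$$
F(e^{-\eta S_T})-F(I)\ge-\eta L^{*,k}+\mathbb E\ln\det(G_E)^2-\mathbb E\ln\det(G^\top G).
$$

By Bartlett's decomposition, $\det(G_E)^2$ and $\det(G^\top G)$ are products of chi-squared variables with $1,\dots,k$ and $n-k+1,\dots,n$ degrees of freedom, respectively. The expected logarithm of such a variable with $j$ degrees of freedom lies in $[\ln j-2/j,\ \ln j]$. So the last two terms total at least
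$$\ln k!-2k-k\ln n\ge-D_k.$$
Summing the one-step inequality over $t$ proves the first claim.

For the second claim, put $\beta=e^\eta-1$. Then $\eta/(1-e^{-\eta})\le1+\beta/2$ and $1/(1-e^{-\eta})=1+1/\beta$, which gives the stated bound. It holds along every loss sequence, and $G_t$ is independent of $L_t$ and the past. Taking expectations completes the proof. ∎
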